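# Gaps in the dose range can make robust response-guided dosing arbitrarily nonmonotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha, Kotas and Ghate proved that optimal doses in robust response-guided dosing increase as disease worsens, when doses range over an interval. We show that their theorem holds for exactly two kinds of compact dose sets: intervals and pairs. For every other compact set and every course of at least three sessions, any finite pattern of first-session doses is optimal, to any prescribed accuracy, in some instance that meets their convexity and monotonicity assumptions. For finite dose sets the pattern is attained exactly, and we also determine which patterns are possible in two sessions. If treatment may stop early and sessions carry a fixed disutility, every finite pattern occurs with two or more sessions, even on an interval.

**Keywords:** robust Markov decision processes; monotone policies; discrete doses; optimal stopping

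## 1 Background and motivation

Drugs can seldom be given in arbitrary amounts. Tablets come in fixed strengths, and an injection may have a smallest deliverable volume. In response-guided dosing (RGD), a physician chooses among the available doses in each session after observing the patient's condition. It is natural to expect that a sicker patient should receive at least as much drug as a healthier one.

Kotas and Ghate [6] proved this for a convex stochastic dynamic program (DP). Sinha, Kotas and Ghate [9] extended the result to a robust DP in which the probability mass function (pmf) of the dose-response parameter lies in an interval uncertainty set. Both theorems allow every dose in an interval. The authors of [9] suggest discretizing this interval for computation, and they propose a robust model with early stopping as future work. Their worst-case pmf remains valid after either change, so one might expect some form of monotonicity to remain valid too.

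We show that it does not. Suppose that the dose set has a gap, however small, and contains at least three doses. With three or more sessions, prescribe a dose at each of finitely many disease conditions. We construct an instance whose optimal first doses follow this prescription as closely as desired (Section 3). Its dose-response is affine, its dose disutility is linear, and it has a monotone optimal policy once the missing doses are restored. In particular, on any fixed grid of three or more doses, however fine, the optimal dose can alternate between the maximum and zero any number of times.

Section 4 shows that the restrictions to three doses and three sessions cannot be dropped, and describes all two-session patterns on finite dose sets. Section 5 obtains arbitrary patterns under early stopping with a fixed disutility per session. Section 6 gives an example that can be checked by hand.

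Sufficient conditions for monotone policies have a large literature; see [7] for general DPs and [8] for controlled random walks. Counterexamples with indivisible resources are known for versions of the bomber problem [4, 10]. Those examples concern a different model and exhibit particular failures, whereas the question here is which patterns are possible. This question follows Boldrin and Montrucchio [2], who realized arbitrary smooth policies in concave growth models by designing a joint return function of the current and next states. RGD offers no such freedom: the running disutility depends only on the dose, and the dose-response does not depend on the state.

## 2 Review of the robust model

There are $T$ sessions. In session $t$, the decision-maker observes a disease condition $x_t\in\mathbb R$, where larger is worse, and chooses $d_t\in D$. The next condition is $x_t+f(d_t;\Theta_t)$, with $\Theta_t\in\Omega=\{\theta_1<\dots<\theta_n\}$. Each dose incurs disutility $c(d_t)$, and the final condition incurs $h(x_{T+1})$. We work on $\mathbb R$ for convenience; from a bounded set of initial conditions, only a bounded set is reachable.

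The dose set $D$ is compact and has at least two elements. We normalize it so that $\{0,1\}\subseteq D\subseteq[0,1]$. The model in [9] has $D=[0,1]$. Given a nominal pmf and $\delta\in[0,1]$, the uncertainty set $\mathcal P$ consists of the pmfs with $(1-\delta)p_{\rm nom}\le p\le(1+\delta)p_{\rm nom}$. The robust Bellman equations are $J_{T+1}=h$ and

$$
Q_t(x,d)=c(d)+\max_{p\in\mathcal P}\sum_{\theta\in\Omega}p(\theta)J_{t+1}(x+f(d;\theta)),\qquad J_t(x)=\min_{d\in D}Q_t(x,d). \tag{1}
$$

The words increasing and decreasing are used in the weak sense. Piecewise affine functions are continuous and have finitely many pieces. We write $y_+=\max\{y,0\}$ and $\mathbf 1_j(d)=\mathbf 1\{d=j\}$.

**Assumption 2.1** (Assumptions 2.1, 2.2 and 3.1 in [9]). *Each $f(\cdot;\theta)$ is continuous, decreasing and convex on $[0,1]$, and $f(d;\cdot)$ is decreasing for every $d\in[0,1]$. The functions $c:[0,1]\to\mathbb R_+$ and $h:\mathbb R\to\mathbb R_+$ are continuous, increasing and convex.*

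An instance satisfying this assumption is called *admissible*. The assumption concerns all of $[0,1]$, including doses outside $D$.

**Theorem 2.2** (Claim 1 and Theorem 3.2 in [9]).

*(a) There is a pmf $p^*\in\mathcal P$ that equals its upper bounds before some index and its lower bounds after that index. It maximizes $\sum_i a_ip(\theta_i)$ over $\mathcal P$ whenever $a_1\ge\dots\ge a_n$.*

*(b) If $D=[0,1]$, every admissible instance has optimal doses that are increasing in the disease condition in every session.*

For any $D$, backward induction shows that each $J_t$ is increasing. Hence $p^*$ attains the maximum in (1), and we may treat the outcomes $\Theta_t$ as independent with pmf $p^*$.

A *pattern* is a list $(x^1,d^1),\dots,(x^L,d^L)$ with $x^1<\dots<x^L$ and $d^\ell\in D$. An increasing affine change of the disease scale preserves admissibility and optimal doses. We may therefore translate and rescale the points $x^\ell$ when constructing an instance.

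## 3 Dose sets with a gap

**Theorem 3.1.** *Suppose $D$ is neither $[0,1]$ nor $\{0,1\}$. Fix $T\ge3$, $\delta\in[0,1]$, $\eta>0$ and a pattern. There is an admissible instance, with $f$ affine in dose, $c$ linear and $h$ piecewise affine, in which every optimal first-session dose at $x^\ell$ is within $\eta$ of $d^\ell$, for all $\ell$. In particular, if $D$ is finite, each $d^\ell$ can be made the unique optimal dose at $x^\ell$.*

**Proof of Theorem 3.1:** A gap in $D$ can create a concave kink in the last session's cost-to-go. We use rare outcomes to place weighted copies of this kink in the first session's objective. Claim 1 describes the objectives obtainable in this way, and Claim 2 locates the kink. Claims 3 and 4 assemble the copies.

Fix parameters $\kappa,W>0$ and $A,C\ge1$, and put $k_t=\kappa(t-1)$. Define $V_{T+1}=0$ and

$$
V_t(y)=\min_{e\in D}\big\{k_te+(y-Ce)_++V_{t+1}(y+1-e)\big\},\qquad 2\le t\le T. \tag{2}
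$$

By induction, $V_t$ is nonnegative, increasing and $(T-t+1)$-Lipschitz. Choosing $e=0$ throughout shows that $V_t(y)=0$ for $y\le-T$. Let

$$
\begin{aligned}
\Gamma(y,d)={}&V_2(y-Ad)+\sum_{s=2}^{T-1}V_{s+1}(y+s-1-d)\\
&+(T-1)(y-A-Cd)_++\sum_{t=2}^{T-1}(T-t)(y-A+t-1-d)_+ .
\end{aligned} \tag{3}
$$

The second line vanishes when $y\le A-T$. Let $\mathcal G$ be the convex cone of functions on $[0,W]\times D$ of the form

$$
q(x,d)=\chi(x)+\lambda d+\Psi(x-d)+\sum_{i=1}^N w_i\Gamma(x+a_i,d). \tag{4}
$$

Here $\chi$ is continuous, $\Psi$ is convex and piecewise affine, $\lambda,a_i\in\mathbb R$, and $w_i\ge0$.

**Claim 1:** *Let $T\ge2$, and let $D$ and $\delta$ be arbitrary. For each $q\in\mathcal G$ and all small $\varepsilon>0$, there is an admissible instance, with $f$ affine in dose, $c$ linear and $h$ piecewise affine, such that*

$$
Q_1(x,d)=\chi_\varepsilon(x)+\varepsilon^3q(x,d)+O(\varepsilon^4)
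$$

*uniformly on $[0,W]\times D$, for some function $\chi_\varepsilon$.*

**Proof of Claim 1:** Affine functions of $x-d$ can be absorbed into $\chi(x)+\lambda d$. We may thus assume that $\Psi$ is nonnegative and increasing. We may also assume that $\chi=0$, that $w_i>0$, and that the $a_i$ are distinct. Put $M=W+2+T(A+C+\sum_i|a_i|)$ and use the following outcomes.

| Outcome | $f(d;\theta)$ | $p^*(\theta)$ |
|---|---|---|
| critical | $(T+2)M-d$ | $\kappa\varepsilon^2$ |
| severe | $TM-Cd$ | $\varepsilon^2$ |
| mild, of type $i$ | $M+a_i-Ad$ | $w_i\varepsilon$ |
| quiet | $1-d$ | the remainder, $\pi=1-O(\varepsilon)$ |

With the mild types listed by decreasing $a_i$, these curves decrease down the table for every $d\in[0,1]$. Set $p_{\rm nom}=p^*/(1+\delta)$ on the nonquiet outcomes and give the remaining mass to the quiet one. For small $\varepsilon$ this mass is at least $1/2$. The tabulated pmf then belongs to $\mathcal P$ and is the pmf of Theorem 2.2(a).

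Let $\bar x=(T+1)M$ and

$$
h(x)=(x-\bar x)_++\varepsilon^3\Psi(x-T),\qquad c(d)=\gamma d .
$$

To specify $\gamma$, let $\beta_t\in\{1,A,C\}$ be the coefficient of $-d$ in the outcome of session $t$, and put

$$
\mu_t=\mathbb E\big[\beta_t\mathbf 1\{\text{a critical outcome occurs in some session}\ge t\}\big]
=\kappa(T-t+1)\varepsilon^2+O(\varepsilon^3).
$$

Take $\gamma=\mu_1+\lambda\varepsilon^3$. For small $\varepsilon$ we have $0<\gamma<1$, so the instance is admissible. Moreover,

$$
\gamma-\mu_1=\lambda\varepsilon^3,\qquad \gamma-\mu_t=k_t\varepsilon^2+O(\varepsilon^3)\quad(t\ge2). \tag{5}
$$

The value $Q_1(x,d)$ is the least expected disutility among rules that start with $d$ and assign a dose to each later history of outcomes. All error bounds below are uniform over these rules.

For $x\in[0,W]$, the final condition differs by less than $M$ from the sum of the multiples of $M$ in the realized outcomes. Thus $x_{T+1}>\bar x$ if a critical outcome occurs. Since $\beta_t\ge1>\gamma$, it is optimal to give dose 1 in every session after such an outcome. We restrict attention to rules that do so.

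On paths with a critical outcome, the ramp $(x_{T+1}-\bar x)_+$ is affine in the doses. By independence of the outcomes, the expected disutility is therefore a rule-independent term $\chi_\varepsilon(x)$ plus

$$
\begin{aligned}
&\sum_{t=1}^T(\gamma-\mu_t)\,\mathbb E\big[d_t\mathbf 1\{\text{no critical outcome before }t\}\big]\\
&\qquad+\mathbb E\big[(x_{T+1}-\bar x)_+\mathbf 1\{\text{no critical outcome}\}\big]
+\varepsilon^3\,\mathbb E\,\Psi(x_{T+1}-T).
\end{aligned} \tag{6}
$$

We estimate the three terms in turn.

- In the first term, histories containing a severe outcome or at least two mild outcomes have probability $O(\varepsilon^2)$. By (5), they contribute $O(\varepsilon^4)$.
- In the second term, the ramp vanishes if no severe outcome occurs, or if one severe outcome occurs and all others are quiet. A path with one severe outcome, one mild outcome of type $i$ and all others quiet has probability $w_i\varepsilon^3+O(\varepsilon^4)$. The remaining paths contribute $O(\varepsilon^4)$.
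- In the third term, paths that are not entirely quiet contribute $O(\varepsilon^4)$.

Raising every dose after a severe outcome to 1 changes the first term by $O(\varepsilon^4)$ and cannot increase the others. We may therefore impose this restriction too.

Let $e_t$ be the dose in session $t$ after an entirely quiet history, so that $e_1=d$. Put

$$
y_{i,s}=x+a_i+\sum_{r<s}(1-e_r).
$$

Suppose the first nonquiet outcome is of type $i$ and occurs in session $s$. Let $d_{s+1},\dots,d_T$ be the doses used while the subsequent outcomes remain quiet. Summing over the possible sessions of a later severe outcome, their contribution to (6) is, up to $O(\varepsilon^4)$,

$$
w_i\varepsilon^3\sum_{t>s}\Big[k_td_t+\Big(y_{i,s}-Ae_s+\sum_{s<r<t}(1-d_r)-Cd_t\Big)_+\Big].
$$

These doses can be chosen separately for each $(i,s)$. By (2), the minimum of the sum is $V_{s+1}(y_{i,s}-Ae_s)$. If instead the severe outcome occurs in a session $t<s$, the ramp equals $(y_{i,t}-Ce_t-A)_+$.

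After these minimizations, (6) divided by $\varepsilon^3$ is, up to $O(\varepsilon)$,

$$
\lambda d+\sum_{t=2}^T\Lambda_te_t+\Psi\Big(x-\sum_{t=1}^Te_t\Big)
+\sum_iw_i\sum_{s=1}^T\Big[V_{s+1}(y_{i,s}-Ae_s)+\sum_{t<s}(y_{i,t}-Ce_t-A)_+\Big],
$$

where $\Lambda_t=(\gamma-\mu_t)\pi^{t-1}/\varepsilon^3\to\infty$. The other terms are Lipschitz in $(e_2,\dots,e_T)$, with a constant independent of $\varepsilon$. For small $\varepsilon$, the minimum is thus attained at $e_2=\dots=e_T=0$. Substitution gives (4).

**End of Proof of Claim 1.**

Say that a continuous function $q$ *selects the pattern* if $q(x^\ell,d)>q(x^\ell,d^\ell)$ for all $\ell$ and all $d\in D$ with $|d-d^\ell|\ge\eta$. Since $D$ is compact, this property survives small uniform perturbations. By Claim 1, it suffices to find parameters for which some member of $\mathcal G$ selects the pattern. We may also move the target doses by less than $\eta/2$, provided we then halve $\eta$.

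Let $v<v'$ be doses with no element of $D$ strictly between them. Put

$$
g=v'-v,\qquad y^*=Cv+k_Tg,\qquad a(b)=y^*-(T-2)+(T-3)v'+b .
$$

**Claim 2:** *Suppose $\kappa g\ge2T$ and $C\ge\kappa T$. For $2\le t\le T$ and $y^*-\kappa g\le y\le Cv'-(T-t)$,*

$$
V_t(y)=v'\sum_{r=t}^Tk_r+\min\{y+(T-t)(1-v')-y^*,\,0\}. \tag{7}
$$

*If, in addition, $|x+b|\le\kappa g-2T$ and $x+a(b)\le A-T$ for all $x\in[0,W]$, then*

$$
V_2(x+a(b)-Ad)+\min\{x+b-d,\,0\}\in\mathcal G. \tag{8}
$$

**Proof of Claim 2:** In the stated range, $Cv+k_{T-1}g\le y\le Cv'$. For $e\ge v'$, the ramp in (2) vanishes. Since $k_t\ge T$ and $V_{t+1}$ is $T$-Lipschitz, the best such dose is $v'$. For $e\le v$, the objective is decreasing in $e$ because $k_t<C$, so the best such dose is $v$.

The objective at $v$ minus the objective at $v'$ is

$$
y-Cv-k_tg+V_{t+1}(y+1-v)-V_{t+1}(y+1-v').
$$

This equals $y-y^*$ when $t=T$ and is nonnegative when $t<T$. Backward induction gives (7).

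Now put $y=x+a(b)$ in (3). Its second line vanishes. The arguments in its first sum are within $|x+b|+T$ of $y^*$, and $Cv'-y^*\ge\kappa g$. Hence (7) applies, and that sum equals a constant plus

$$
\sum_{m=0}^{T-3}\min\{x+b-d+mv',\,0\}.
$$

The term $m=0$ is present because $T\ge3$. The other terms are concave functions of $x-d$, so they can be cancelled by the choice of $\Psi$ in (4). This proves (8).

**End of Proof of Claim 2.**

**Claim 3:** *The theorem holds if $0$ is not isolated in $D$.*

**Proof of Claim 3:** We may assume that every $d^\ell$ is positive. Rescale so that the points $x^\ell$ lie in some interval $[0,W]$ and are at least 2 apart. There is then a piecewise affine function $\Psi_0$ with

$$
\Psi_0(x^\ell-d)=|d-d^\ell|\qquad\text{for all }\ell\text{ and all }d\in[0,1].
$$

Separating its concave kinks, write $\Psi_0(z)=\Psi(z)+\sum_iw_i\min\{z+b_i,0\}$, with $\Psi$ convex and $w_i>0$. Choose any gap $(v,v')$, take $\kappa g\ge W+2T+\sum_i|b_i|$, and set $C=\kappa T$. For all large $A$, Claim 2 gives

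$$
q(x,d)=\Psi_0(x-d)+\sum_iw_iV_2(x+a(b_i)-Ad)\in\mathcal G .
$$

The sum is nonnegative. Neither $V_2$ nor $a(b_i)$ depends on $A$, so the sum vanishes at every $(x^\ell,d^\ell)$ once $A$ is large. Thus $q(x^\ell,d)\ge|d-d^\ell|$ and $q(x^\ell,d^\ell)=0$, and $q$ selects the pattern.

**End of Proof of Claim 3.**

**Claim 4:** *The theorem holds if $0$ is isolated in $D$.*

**Proof of Claim 4:** Let $u$ be the smallest positive dose. Since $D\ne\{0,1\}$, we have $u<1$. If $u$ is not isolated in $D$, replace each target equal to $u$ by a slightly larger dose. Put $F=\{0,d^1,\dots,d^L\}$. Choose $W>0$ smaller than every distance between distinct points of $F\cup\{u\}$, and rescale the points $x^\ell$ into $[0,W]$.

Use the gap $(v,v')=(0,u)$, with $\kappa=(2T+2)/u$ and $C=A/u$. Let $\mathcal K$ consist of the functions whose uniform distance from $\mathcal G$ tends to zero as $A\to\infty$. It is a closed convex cone of continuous functions, and it suffices to find a member that selects the pattern.

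Let $\mathcal L=\mathcal K\cap(-\mathcal K)$. This linear space contains every $\chi(x)+\lambda d$. If a finite sum of members of $\mathcal K$ lies in $\mathcal L$, then each summand lies in $\mathcal L$.

Put $K=u\sum_{r=2}^Tk_r$ and $y^\circ=y^*-(T-2)(1-u)$. Both are positive and independent of $A$. For large $A$, equations (3) and (7) give

$$
\begin{aligned}
V_2(y)&=K+\min\{y-y^\circ,0\}&&\text{for }y^\circ-1\le y\le A-T,\\
\Gamma(y,d)&=\text{constant}+V_2(y-Ad)&&\text{for }y^*\le y\le A-T.
\end{aligned} \tag{9}
$$

*Functions of dose alone.* Fix $j\in(0,1)$. By (9), $V_2(x+Aj-Ad)/K\in\mathcal G$ for large $A$. This function lies in $[0,1]$. It equals 1 for $d\le j-y^\circ/A$ and 0 for $d\ge j+(T+1)/A$.

Take a Riemann sum of these functions over $j$, with mesh $\Delta$. For large $A$, their transition intervals are disjoint, so the sum approximates the corresponding integral of $\mathbf 1\{d<j\}$ uniformly within $O(\Delta)$. Consequently,

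$$
\int_{j'}^{j''}\mathbf 1\{d<j\}\,\mathrm dj\in\mathcal K\qquad(0\le j'<j''\le1).
$$

Over any partition of $[0,1]$, these integrals sum to $1-d\in\mathcal L$. They therefore belong to $\mathcal L$, and so does every piecewise affine function of $d$.

*Doses above $u$.* Let $b\in[u,1]$. Since $a(b)=y^\circ+b-u$, the first term in (8) equals $K\mathbf 1_0(d)$ for large $A$. Subtracting this function of dose gives $\min\{x+b-d,0\}\in\mathcal K$. Its negative is convex in $x-d$, so

$$
\min\{x+b-d,0\}\in\mathcal L\qquad(u\le b\le1). \tag{10}
$$

Let $\mathcal K_F$ be the cone of restrictions of members of $\mathcal K$ to $[0,W]\times F$, and let $\mathcal L_F=\mathcal K_F\cap(-\mathcal K_F)$. Write $\psi_\xi(x)=\min\{x-\xi,0\}$ for $\xi\in[0,W]$. For $j,d\in F$, the choice of $W$ gives

$$
\min\{x-\xi+j-d,0\}=\psi_\xi(x)\mathbf 1_j(d)+(x-\xi+j-d)\mathbf 1\{d>j\}. \tag{11}
$$

If $j>u$, this function is in $\mathcal L_F$ by (10). Subtracting the case $\xi=0$ and a function of dose yields $\psi_\xi\mathbf 1_j\in\mathcal L_F$. The functions $\psi_\xi$ and the constants span all piecewise affine functions on $[0,W]$. Thus $\varphi(x)\mathbf 1_j(d)\in\mathcal L_F$ for every piecewise affine $\varphi$ and every $j\in F$ with $j>u$.

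*The doses $u$ and $0$.* Suppose $u\in F$, so that $u$ is isolated in $D$. For large $A$, (9) gives

$$
\Gamma(x+Au+y^\circ-\xi,d)=\text{constant}+K\mathbf 1\{d\le u\}+\psi_\xi(x)\mathbf 1_u(d).
$$

Hence $\psi_\xi\mathbf 1_u\in\mathcal K_F$. The negative of (11) with $j=u$ is convex in $x-d$, and its part supported on $d>u$ lies in $\mathcal L_F$ by the previous step. Hence $-\psi_\xi\mathbf 1_u\in\mathcal K_F$ as well.

We can now prescribe any piecewise affine function of $x$ at each nonzero dose in $F$. Since $\mathcal L_F$ contains the continuous functions of $x$ alone, we can also prescribe one at dose 0.

In particular, some $q\in\mathcal K$ satisfies $q(x^\ell,j)=\mathbf 1\{j\ne d^\ell\}$ for all $\ell$ and all $j\in F$. The function $q+\Lambda\operatorname{dist}(d,F)$ also lies in $\mathcal K$. By continuity and compactness, it selects the pattern when $\Lambda$ is large.

**End of Proof of Claim 4.**

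Claims 3 and 4 cover all cases.

**End of Proof of Theorem 3.1.**

## 4 Two doses or two sessions

Theorem 3.1 excludes pairs of doses and two-session courses. Both exclusions are explained by one identity, obtained by exchanging two consecutive doses. The exchange argument is classical in bandit theory; see Berry [1]. Gallego and Toktay [3] proved a threshold result related to part (a) below for all-or-nothing inventory orders.

**Theorem 4.1.** *Fix $\delta\in[0,1]$.*

*(a) If $D=\{0,1\}$, every admissible instance has optimal doses that are increasing in the disease condition in every session.*

*(b) Let $D$ be finite and $T=2$. A pattern consists of unique optimal first-session doses in some admissible instance if and only if there are no indices $\ell<\ell'$ with $d^\ell=1$ and $d^{\ell'}=0$.*

**Proof of Theorem 4.1:** Define

$$
B_d\varphi(x)=\sum_\theta p^*(\theta)\varphi(x+f(d;\theta)),\qquad
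R_t^d=Q_t(\cdot,d)-J_t,\qquad G_t=Q_t(\cdot,0)-Q_t(\cdot,1).
$$

The operators $B_d$ commute and preserve monotonicity. For $t<T$ and any $d,e\in D$,

$$
Q_t(\cdot,d)=c(d)+c(e)+B_dB_eJ_{t+2}-B_dR_{t+1}^e .
$$

Subtracting the case $(d,e)=(1,0)$ from the case $(0,1)$ gives

$$
G_t=B_1R_{t+1}^0-B_0R_{t+1}^1. \tag{12}
$$

Because $h$ is convex and $f$ decreases in dose, $Q_T(x,d)-Q_T(x,e)$ is increasing in $x$ whenever $d\le e$. Thus $G_T$ and $R_T^0$ are increasing, and $R_T^1$ is decreasing.

If $D=\{0,1\}$, equation (12) becomes $G_t=B_1\max\{G_{t+1},0\}+B_0\min\{G_{t+1},0\}$. Every $G_t$ is therefore increasing, which proves (a). If $T=2$, equation (12) shows that $G_1$ is increasing for any $D$. This proves necessity in (b).

For sufficiency, apply Claim 1 with $T=2$. Let $u$ be the smallest positive dose and $g$ the smallest distance between distinct doses. Take $W=1$, $\kappa=1/u$, $A=2/g$ and $C=(A+2)/u$. Then $V_2(y)=\min\{y_+,1\}$ for $y\le A+2$. For $j\in D$ and $-1\le z\le2$, it follows that

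$$
\Gamma(Aj+z,d)=\mathbf 1\{d<j\}+\min\{z_+,1\}\mathbf 1_j(d)+\mathbf 1\{j=1\}\,z_+\mathbf 1_0(d).
$$

Taking $z=x+1$ gives $\mathbf 1\{d\le j\}\in\mathcal G$ for every $j<1$. A combination of these functions with positive weights equals $1-d$ on $D$. Hence every function of dose lies in $\mathcal G\cap(-\mathcal G)$.

Next take $z=x-\xi$, $z=x+1-\xi$ and $z=x$, where $\xi\in[0,1]$. After removing functions of dose, we find that $\mathcal G$ contains

$$
(x-\xi)_+\mathbf 1_j\ \text{ and }\ \psi_\xi(x)\mathbf 1_j\quad(0<j<1),\qquad
x(\mathbf 1_0+\mathbf 1_1),\qquad x\mathbf 1_0 .
$$

Summing the first two over $j$ and adding the third gives $x$ plus a function of dose. Each summand therefore lies in $\mathcal G\cap(-\mathcal G)$. We can thus prescribe arbitrary piecewise affine functions of $x$ at the intermediate doses.

Rescale the points $x^\ell$ into $(0,1)$. By hypothesis, some $\xi\in[0,1]$ lies strictly above all points with target 0 and strictly below all points with target 1. Choose $q\in\mathcal G$ with $q(x,0)=x-\xi$ and $q(x,1)=0$. At each intermediate dose $j$, let $q(x^\ell,j)$ be $-2$ if $j=d^\ell$ and $2$ otherwise. Then $d^\ell$ uniquely minimizes $q(x^\ell,\cdot)$, and Claim 1 supplies the instance.

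**End of Proof of Theorem 4.1.**

Theorems 2.2(b), 3.1 and 4.1(a) together give the following characterization.

**Corollary 4.2.** *A compact dose set admits increasing optimal doses in every session, for every horizon and every admissible instance, if and only if it is an interval or a pair.*

## 5 Early stopping

Kotas [5] studied a nominal RGD model with the option to end treatment, and proved that its stopping threshold is monotone in time. We consider the robust recursion

$$
\hat J_t(x)=\min\Big\{h(x),\ \min_{d\in D}\Big[c(d)+\max_{p\in\mathcal P}\sum_\theta p(\theta)\hat J_{t+1}(x+f(d;\theta))\Big]\Big\},\qquad \hat J_{T+1}=h. \tag{13}
$$

Here $c(0)$ is the fixed disutility of holding a session. The functions $\hat J_t$ are increasing, so $p^*$ still solves every inner problem. The option to stop can create a concave kink even when $D$ has no gap.

**Theorem 5.1.** *Fix any compact dose set $D$, including $[0,1]$, any $T\ge2$, any $\delta\in[0,1)$ and any pattern. There is an admissible instance of (13), with $c(0)>0$, in which the unique optimal first decision at each $x^\ell$ is to continue with dose $d^\ell$.*

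**Proof of Theorem 5.1:** Let $S=2T+1$ and rescale the points $x^\ell$ into $[S,S+\tfrac12]$. Choose $\sigma\in(0,\tfrac14)$ so that distinct points are more than $2\sigma$ apart. Use the outcomes

$$
f(d;\theta_0)=-1-\sigma d,\qquad f(d;\theta_\ell)=\sigma-x^\ell-\sigma d\quad(1\le\ell\le L).
$$

Give $\theta_\ell$ probability $p_\ell=\varepsilon(1+d^\ell)$ and give $\theta_0$ the remaining probability $\pi$. For small $\varepsilon$, this is the worst-case pmf when $p_{\rm nom}(\theta_\ell)=p_\ell/(1-\delta)$ for $\ell\ge1$. Set

$$
h(x)=x_+,\qquad c(d)=2\sigma+\sigma\big[(\pi^T+\varepsilon)d+\varepsilon d^2/2\big].
$$

This instance is admissible.

For $y\le0$, we have $\hat J_t(y)=0$. For $y\le1$, continuing costs at least $2\sigma$, and dose 0 attains this bound because all successors are nonpositive. Thus

$$
\hat J_t(y)=\min\{y_+,2\sigma\}\qquad(y\le1,\ t\le T). \tag{14}
$$

For $y\ge1$, continuing with dose 0 costs at most $2\sigma+y-1<h(y)$, so stopping is not optimal.

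Let $I_t=[S-2(t-1),\,S+\tfrac12-(t-1)]$. These intervals lie in $[1,\infty)$ for $t\le T+1$, and outcome $\theta_0$ maps $I_t$ into $I_{t+1}$ under every dose. For $t\ge2$, all other outcomes map $I_t$ below zero. By backward induction, $\hat J_t$ is affine on $I_t$ with slope $\pi^{T+1-t}$ for $t\ge2$.

Now start at $x^\ell$. Outcome $\theta_\ell$ leads to $\sigma(1-d)$. Every other outcome except $\theta_0$ leads either below zero or into $[2\sigma,1]$, where (14) is constant. The disutility of continuing is therefore

$$
\text{constant}+c(d)-\sigma(\pi^T+p_\ell)d
=\text{constant}+\frac{\sigma\varepsilon}{2}(d-d^\ell)^2 .
$$

Its unique minimizer is $d^\ell$.

**End of Proof of Theorem 5.1.**

## 6 Numerical results

A fall from the maximum dose to zero does not require very rare outcomes. Measure doses in tablets, so that $D=\{0,1,2\}$, and take $T=3$ with

$$
f(d;\theta_1)=14-4d,\qquad f(d;\theta_2)=-d,\qquad c(d)=2d,\qquad h(x)=3(x-10)_+ .
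$$

These functions satisfy Assumption 2.1 on $[0,2]$. Let $p_{\rm nom}=(1/5,4/5)$ and $\delta=1/4$, so that $p^*=(1/4,3/4)$.

In the last session, $4J_3(x)$ equals $0,3,6,8,8,11$ at $x=-4,-3,\dots,1$. For $x\ge4$, two tablets are optimal and $4J_3(x)=4+3x+9(x-12)_+$.

In the second session, $16J_2(x)$ equals $58,76,88,93$ at $x=-2,-1,0,1$. For $x\ge6$, two tablets are optimal and $16J_2(x)=26+21x+27(x-14)_+$.

One more application of (1) gives the following exact values.

| Condition $x$ | $64Q_1(x,0)$ | $64Q_1(x,1)$ | $64Q_1(x,2)$ |
|---|---|---|---|
| 0 | 584 | 592 | **582** |
| 1 | **647** | 649 | 657 |

The healthier patient receives the maximum dose, and the sicker patient receives none. By Theorem 4.1, no admissible example of this reversal has two doses or two sessions.

The instances in Theorem 3.1 depend on the dose set, the pattern and the tolerance, and the differences in disutility between doses can be small. The theorem rules out general restrictions on the shape of optimal doses. It does not show that the best monotone policy performs poorly, or that large reversals persist when the grid is refined for a fixed instance.
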